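# The Repulsive Force of Stein Variational Gradient Descent Obeys a 1/D + 1/M Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein variational gradient descent (SVGD) keeps its $M$ particles apart by a kernel repulsion that weakens with the dimension $D$. Zhuo et al. (2018) bounded this force by $O(D^{-\alpha})$, $\alpha<1$, for samples of a bounded distribution whose conditional variances are bounded below. We bound the force on the particles that SVGD itself produces, with no hypothesis on their variances or dependence. Suppose only that the target satisfies $-\nabla^2\log p\preceq LI$. For the RBF kernel with the median heuristic, the coefficient that governs the force is at most $(1+o(1))L\big(\frac1M+\frac1{eD}\big)$, where $o(1)\to0$ as $D\to\infty$, uniformly in $M$. This holds at every stable equilibrium, and on time average from almost every initialization. We also treat fixed bandwidths, the IMQ kernel, finite horizons and discrete steps. Both constants are optimal. In particular, the $1/M$ term cannot be removed, so the force on converged particles need not vanish as $D\to\infty$.

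## 1. Introduction

SVGD (Liu & Wang, 2016) approximates a density $p$ on $\mathbb R^D$ by $M$ interacting particles. A smoothed gradient pulls the particles towards regions of high density, and a repulsive force spreads them out. In high dimensions the particles are observed to spread too little.

Zhuo et al. (2018) traced this to the decay of the repulsive force, and designed message passing SVGD to counter it. Their main estimate (their Proposition 2) concerns samples from a distribution $q$ on a cube $[-C,C]^D$, each of whose coordinates has conditional variance at least $C_0$ given the preceding ones. For any $\alpha<1$ and large $D$, the force at a point fixed in advance has sup norm at most $2/(eD^\alpha)$ with high probability.

These hypotheses can be checked at initialization. Afterwards the particles are dependent, and a lower bound on their variances is exactly what is in doubt. Yet much of the experimental evidence of Zhuo et al. concerns converged particles. They suggested that the hypotheses could be weakened and left the analysis of the dynamics open. How large, then, is the force on the particles that SVGD actually generates?

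We answer this for every $C^2$ target whose negative log-density has Hessian bounded above. The force is governed by a coefficient $W$ of order at most $1/D+1/M$. For particles in $[-C,C]^D$, the particle-averaged sup norm of the force is then $O(C/D+C/M)$. The averaged Euclidean norm is $O(\min\{M,D\}^{-1/2})$, with no boundedness assumption.

The proof is a volume argument. Repulsion expands volume in the configuration space $\mathbb R^{MD}$ at rate about $MDW$. The smoothed gradient contracts it at rate at most $O(M+D)$. Trajectories grow only polynomially in time, so expansion cannot dominate on a set of positive measure.

**Related work.** The closest later result is by Ba et al. (2022). They attribute the collapse to a bias in the smoothed gradient, and compute the equilibrium variance for an isotropic Gaussian target when $M$ and $D$ grow proportionally. They assume that the converged particles are nearly orthogonal. Zhou & Qiu (2023) estimate the covariance of converged particles under an $m$-dependence assumption. Our bounds need no such assumption and allow non-Gaussian and multimodal targets. Wang et al. (2018) and MacDonald et al. (2025) study modified algorithms that mitigate the collapse.

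A second line of work bounds the kernel Stein discrepancy of finite-particle SVGD with a fixed kernel (Shi & Mackey, 2023; Banerjee et al., 2025; Liu et al., 2026). That discrepancy measures the sum of the two forces, whereas we bound the repulsion itself.

We take from Banerjee et al. (2025) the ideas of following the joint particle density through the Liouville equation and of controlling the mean potential along the path. Teolis & de Hoop (2026) use the off-diagonal part of the same identity for Riesz kernels. That typical trajectories cannot expand volume on average is a classical principle (see Ruelle, 1996). Liu et al. (2026) use one-sided smoothness for mean-field SVGD. The new steps here are a sharp lower bound on the divergence in terms of $W$, and the treatment of a bandwidth that depends non-smoothly on the particles.

## 2. Preliminaries

Throughout, $M\ge2$ and $p\propto e^{-V}$ is a probability density with
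$$V\in C^2(\mathbb R^D),\qquad \nabla^2V\preceq LI .$$
This includes all finite Gaussian mixtures. It also includes Markov random fields of bounded degree whose factors have bounded curvature, with $L$ independent of $D$. Since $\int e^{-V}\ge e^{-V(x)}(2\pi/L)^{D/2}$ for every $x$, the potential is bounded below. We normalize it so that $\inf V=0$.

The kernel is $k(x,y)=f(\|x-y\|_2^2/2h)$, with $f(u)=e^{-u}$ (RBF) or $f(u)=(1+u)^{-1/2}$ (IMQ). Put
$$a=-f',\qquad \beta=\max_{u\ge0}\,u\,a(u).$$
Thus $\beta=1/e$ for RBF and $\beta=3^{-3/2}$ for IMQ.

Given particles $X=(x_1,\dots,x_M)$, let $\mathrm{med}$ be the median of the distances $\|x_i-x_j\|_2$, $i<j$. We allow two bandwidth rules:

- **(F)** $h>0$ is fixed.
- **(M)** $h=\max\{h_0,\gamma\,\mathrm{med}^2\}$, where $h_0\ge0$ and $\gamma\ge1/(2\log(M+1))$.

The *median heuristic* of Zhuo et al. is (M) with $h_0=0$ and $\gamma=1$. Liu & Wang (2016) use $h_0=0$ and $\gamma=1/(2\log M)$.

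With $u_j=\|x-x_j\|_2^2/2h$, the smoothed gradient and the repulsive force are
$$G(x)=-\frac1M\sum_jf(u_j)\nabla V(x_j),\qquad R(x)=\frac1M\sum_j\frac{a(u_j)}h\,(x-x_j).$$
Let $F(X)_i=G(x_i)+R(x_i)$. SVGD iterates $X\leftarrow X+\epsilon F(X)$. The *SVGD flow* is $\dot X_t=F(X_t)$, considered on the open set $\{h>0\}$.

Zhuo et al. measure the force by its particle-averaged magnitude $\mathcal P_r=\frac1M\sum_i\|R(x_i)\|_r$, for $r=2$ and $r=\infty$. Both are controlled by the *repulsion coefficient*
$$W(X)=\frac1{M^2}\sum_{i\ne j}\frac{a(u_{ij})}h,\qquad u_{ij}=\frac{\|x_i-x_j\|_2^2}{2h}.$$
Indeed, with $C=\max_i\|x_i\|_\infty$,
$$\mathcal P_\infty\le2CW,\qquad \mathcal P_2^2\le\frac1M\sum_i\|R(x_i)\|_2^2\le2\beta W. \tag{1}$$
The first bound is the triangle inequality. The second follows from Cauchy–Schwarz and $a(u_{ij})\|x_i-x_j\|_2^2/h\le2\beta$.

## 3. Understanding the Repulsive Force along the SVGD Dynamics

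We begin with the setting of Zhuo et al. A tightening of their martingale argument gives the exponent $\alpha=1$ under a weaker hypothesis. All proofs are in the appendices.

**Proposition 1.** *Let $y=(y^1,\dots,y^D)\sim q$ satisfy, almost surely, $\|y\|_\infty\le C$ and $\sum_d\mathrm{Var}(y^d\mid y^1,\dots,y^{d-1})\ge C_0D$. Let each $x_i$ have law $q$, and fix $x$ with $\|x\|_\infty\le C$. With probability at least $1-Me^{-C_0D/(32C^2)}$,*
$$\sup_{h>0}\|R(x)\|_\infty\le\frac{8\beta C}{C_0D}.$$

We now drop the hypotheses on $q$ and let the particles evolve. The error in our bound is described by two explicit numbers $\zeta$ and $\eta$:
$$
\begin{aligned}
\text{(F)}:&\quad \zeta=0, &\eta&=\frac{3+2\log^+(D/(Lh))}{D},\\
\text{(M)}:&\quad \zeta=\sqrt{\frac{2}{(M-1)\,D\,a(1/(2\gamma))}}, &\eta&=\frac{3+1/\gamma}{D}+2\zeta .
\end{aligned}
$$
For the RBF kernel with the median heuristic, $\eta\le4/D+3.7/\sqrt{(M-1)D}$. This is below $0.1$ when $M=50$ and $D=100$. With the rule of Liu & Wang, $\eta\le(3+2\log M)/D+4/\sqrt D$. Under (F) with $D\ge4$, the condition $\eta<1$ excludes only exponentially small bandwidths.

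Set
$$\Lambda=L\Big(\frac1M+\frac\beta D\Big),\qquad \theta=\frac{1+\eta}{1-\eta},$$
and for $\kappa\ge1$ let
$$\mathcal B_\kappa=\Big\{X:\ \frac1M\sum_iV(x_i)\le\kappa D,\quad \frac LM\sum_i\|x_i\|_2^2\le\kappa D\Big\}.$$

**Proposition 2 (main result).** *Take either kernel and either bandwidth rule, and suppose $\eta<1$.*

*(i) For Lebesgue-almost every $X_0$, the SVGD flow exists for all $t\ge0$ and*
$$\limsup_{T\to\infty}\frac1T\int_0^TW(X_t)\,dt\le\theta\Lambda .$$
*If such a trajectory converges, its limit satisfies $W\le\theta\Lambda$.*

*(ii) Every Lyapunov stable equilibrium satisfies $W\le\theta\Lambda$, and hence*
$$\mathcal P_\infty\le2\theta CL\Big(\frac1M+\frac\beta D\Big),\qquad \mathcal P_2^2\le2\theta\beta L\Big(\frac1M+\frac\beta D\Big).$$

*(iii) Let $X_0$ have a density bounded by $(\kappa L)^{MD/2}$, where $\kappa\ge1$. For any $T>0$ and $\delta\in(0,1)$, with probability at least $1-\delta-\mathbb P(X_0\notin\mathcal B_\kappa)$,*
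$$\Big(\frac1T\int_0^TW(X_t)\,dt\Big)^{1/2}\le\sqrt{\theta\Lambda}+\frac{\sqrt{\mathcal E}+6\sqrt\kappa}{(1-\eta)\sqrt T}, \tag{2}$$
*where $\mathcal E=\log(6\kappa(1+LT))+\frac{\log(1/\delta)}{MD}$.*

By (1), parts (i) and (iii) bound the time averages of $\mathcal P_2^2$ and of $\mathcal P_\infty/C$. In the Gaussian experiment of Zhuo et al., $p=\mathcal N(0,I)$ and the particles start from $\mathcal N(0,25I)$. One may take $\kappa=50$ there, and $\mathbb P(X_0\notin\mathcal B_\kappa)$ is exponentially small in $MD$. The first term of (2) then dominates once $T$ exceeds $\min\{M,D\}$ by a constant and a logarithmic factor.

Stationarity alone would not suffice in (ii). Take the standard Gaussian target, the RBF kernel, the median heuristic and an even $M$. Put $M/2$ particles at each point of the two-particle equilibrium of Proposition 4 below. The median and the empirical measure are unchanged, so this is an equilibrium, and its force does not decay in $M$ or $D$. The exceptional null set in (i) is therefore necessary as well.

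Under the median heuristic, $W$ also controls the force away from the particles, and the spread of the particles.

**Corollary 1.** *With the median heuristic, every configuration satisfies*
$$\sup_{\|x\|_\infty\le C}\|R(x)\|_\infty\le16\,CW,\qquad \sup_{x\in\mathbb R^D}\|R(x)\|_2^2\le16\beta W .$$
*If $\eta<1$, then for almost every $X_0$ the empirical covariance $\hat\Sigma_t$ satisfies*
$$\liminf_{T\to\infty}\frac1T\int_0^T\frac{\operatorname{tr}\hat\Sigma_t}{D}\,dt\ge\frac1{120\,\theta L\,(D/M+\beta)} .$$

The dimension-averaged variance is thus at least of order $\min\{1,M/D\}/L$. Ba et al. (2022) obtain the order $M/D$ for a Gaussian target under near-orthogonality. As a lower bound, it holds for all our targets without that assumption.

The argument also applies to the discrete algorithm.

**Proposition 3.** *Suppose $\eta<1$, and use either (F) with $h_0:=h$ or (M) with $h_0>0$. Let $\mathcal X\subset\mathbb R^D$ be compact and convex, let $L_F$ be the Lipschitz constant of $F$ on $\mathcal X^M$, and let $0<\epsilon\le\frac12\min\{1/L_F,1/L,h_0\}$. For almost every $X_0$ whose iterates $X_{n+1}=X_n+\epsilon F(X_n)$ all lie in $\mathcal X^M$,*
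$$\limsup_{N\to\infty}\frac1N\sum_{n<N}W(X_n)\le\theta\Lambda+\frac{\epsilon L_F^2}{1-\eta}.$$

## 4. Tightness of the Bound

### 4.1 The 1/M Term

Zhuo et al. noticed that, for their smallest $M$, the force on converged particles levels off as $D$ grows. We show that such a floor does occur at stable equilibria. The configuration is a regular simplex, the exact form of the nearly orthogonal configurations of Ba et al. (2022).

**Proposition 4.** *Let $p=\mathcal N(0,I)$ and $2\le M\le D+1$, and use the RBF kernel. Put $\varrho=h/(M+h)$ under (F), and $\varrho=e^{-1/(2\gamma)}$ under (M) with $h_0=0$. Let $c_\varrho^2=\varrho\log(1/\varrho)/(1-\varrho)$, so that $c_\varrho\le1$. Every centered regular simplex with $\|x_i\|_2^2=(M-1)c_\varrho^2$ is a Lyapunov stable equilibrium, and*
$$R(x_i)=\frac{1-\varrho}M\,x_i,\qquad W=(1-\varrho)\frac{M-1}{M^2}.$$
*If $M$ is a power of two, one such simplex lies in $[-1,1]^D$ and has $\mathcal P_\infty=(1-\varrho)c_\varrho/M$.*

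With the median heuristic this gives $\mathcal P_\infty\ge1/(3M)$ in every dimension $D\ge M-1$. So the $D^{-\alpha}$ bound does not extend to stable equilibria, even inside the unit cube.

With the fixed bandwidth $h=1$ we get $W=\frac{M-1}{M+1}\cdot\frac1M$, while $\theta\Lambda\to1/M$ as $D\to\infty$. The coefficient of $L/M$ is therefore optimal.

### 4.2 The 1/D Term

**Proposition 5.** *Let $p=\mathcal N(0,I)$ and $X_0\sim p^{\otimes M}$, and use the RBF kernel with $h=D$. For fixed $D$ and $T$, as $M\to\infty$,*
$$\frac1T\int_0^TW(X_t)\,dt\longrightarrow\frac1D\Big(1+\frac2D\Big)^{-D/2}\ge\frac1{eD}\qquad\text{in probability}.$$

Letting $M\to\infty$ and then $T\to\infty$ in (2) gives the upper bound $\frac{D+3}{D-3}\cdot\frac1{eD}$. The coefficient $1/e$ in (2) is therefore optimal too.

### 4.3 Strongly Log-Concave Targets

For the IMQ kernel, the order of the Euclidean bound is attained for every number of particles and every well-conditioned target.

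**Proposition 6.** *Let $\lambda I\preceq\nabla^2V\preceq LI$ with $\lambda>0$. Use the IMQ kernel with the median heuristic, and suppose $\eta\le1/2$, which holds for all $M\ge2$ once $D\ge140$. There is $c>0$, depending only on $L/\lambda$, such that for almost every $X_0$,*
$$c\sqrt{\frac L{\min\{M,D\}}}\le\liminf_{T\to\infty}\frac1T\int_0^T\mathcal P_2\,dt\le\limsup_{T\to\infty}\frac1T\int_0^T\mathcal P_2\,dt\le2\sqrt{\frac L{\min\{M,D\}}}.$$

## 5. Conclusions and Future Work

An upper bound on the curvature of $V$ is enough to keep the repulsion coefficient of SVGD at order $1/D+1/M$, and neither term can be improved in general.

Three questions remain. On trajectories that do not converge, we control time averages but not individual times. For the RBF kernel with $M>D+1$, our lower bound takes $M\to\infty$ before $T\to\infty$, and an analogue of Proposition 6 would be of interest. Finally, the discrete result assumes bounded iterates, a small constant step and a bandwidth bounded below.

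## A. Derivations and Proofs for Section 3

Write $|\cdot|$ for the Euclidean norm, $z_{ij}=x_i-x_j$ and $g_i=\nabla V(x_i)$. Define
$$\bar V=\frac1M\sum_iV(x_i),\qquad S=\frac1M\sum_i|x_i|^2,\qquad A=\frac1{M^2}\sum_{i,j}f(u_{ij})\langle g_i,g_j\rangle .$$
Symmetrizing in $i,j$ and using $\nabla^2V\preceq LI$ gives
$$Q:=\frac1M\sum_i\langle g_i,R(x_i)\rangle=\frac1{2M^2}\sum_{i,j}\frac{a(u_{ij})}h\langle z_{ij},g_i-g_j\rangle\le\beta L. \tag{3}$$
In the same way, $\frac1M\sum_i\langle x_i,R(x_i)\rangle\le\beta$.

Under (M), at least half of the pairs have $u_{ij}\le1/(2\gamma)$. Since $a$ is decreasing,
$$1/h\le\zeta^2MD\,W. \tag{4}$$
Note also that $\eta<1$ implies $D\ge4$ and $\zeta<1/2$.

Both kernels have the form $f(u)=\mathbb Ee^{-su}$. For RBF, $s=1$. For IMQ, $s$ has density $\nu(s)=e^{-s}/\sqrt{\pi s}$. In both cases $\mathbb Es\le1$. Let $\xi\sim\mathcal N(0,I_D)$ be independent of $s$, and put
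$$\omega=\sqrt{s/h}\;\xi,\qquad \hat g(\omega)=\frac1M\sum_jg_je^{-\mathrm i\omega\cdot x_j}.$$
Then $k(x,y)=\mathbb Ee^{\mathrm i\omega\cdot(x-y)}$, so
$$A=\mathbb E|\hat g(\omega)|^2,\qquad G(x)=-\mathbb E\big[e^{\mathrm i\omega\cdot x}\hat g(\omega)\big],\qquad |G(x)|\le\sqrt A. \tag{5}$$

### A.1 Proof of Proposition 1

Let $v_d=(y^d-x^d)^2\in[0,4C^2]$, and let $m_d$ be its conditional mean given the preceding coordinates. Then $\sum_dm_d\ge C_0D$. For $t=1/(8C^2)$ we have $e^{-tv_d}\le1-\frac34tv_d$. Successive conditioning gives
$$\mathbb E\exp\Big(-t\sum_d v_d+\frac34t\sum_d m_d\Big)\le1 .$$
By Markov's inequality, $\mathbb P(|y-x|^2\le C_0D/2)\le e^{-tC_0D/4}=e^{-C_0D/(32C^2)}$.

Outside the union of these $M$ events, every $j$ and every $h$ satisfy $a(u_j)/h\le2\beta/|x-x_j|^2\le4\beta/(C_0D)$. Since $\|x-x_j\|_\infty\le2C$, the claim follows. ∎

### A.2 Growth of Trajectories

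**Lemma 1.** *A solution on $[0,T]$ with $X_0\in\mathcal B_\kappa$ satisfies*
$$\int_0^TA\,dt\le\kappa D+\beta LT,\qquad LS(X_T)\le2\kappa D(1+LT)^2 .$$

*Proof.* We have $\frac d{dt}\bar V=-A+Q$. The first bound follows from (3) and $\bar V\ge0$.

By (5), $\dot S\le2\sqrt{SA}+2\beta$. Hence $\frac d{dt}\sqrt{S+2\beta(T-t)}\le\sqrt A$ for $t<T$. Integrating and applying Cauchy–Schwarz gives
$$LS(X_T)\le2(\kappa D+2\beta LT)+2LT(\kappa D+\beta LT).$$
The second bound follows because $2\beta\le1\le\kappa D$. ∎

### A.3 The Divergence of the Particle Field

**Lemma 2.** *Regard $G$ and $R$ as functions of $x$ and $h$, with the particles held fixed. If $D\ge4$, their Lipschitz constants in $x$ satisfy*
$$\mathrm{Lip}(G+R)\le\sqrt{A/h}+1/h,\qquad \mathrm{Lip}\big(h\partial_h(G+R)\big)\le\sqrt{AD/h}+1/h .$$

*Proof.* Put $b(u)=ua(u)$. Then $h\partial_hR(x)=-\frac1{Mh}\sum_jb'(u_j)(x-x_j)$. For any function $c$, the Jacobian of $z\mapsto c(|z|^2/2h)z$ is symmetric with eigenvalues $c$ and $c+2uc'$. For $c=a$ and $c=b'$ these are:

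| | RBF | IMQ |
|---|---|---|
| $a$ | $e^{-u}$ | $\frac12(1+u)^{-3/2}$ |
| $a+2ua'$ | $(1-2u)e^{-u}$ | $\frac12(1-2u)(1+u)^{-5/2}$ |
| $b'$ | $(1-u)e^{-u}$ | $\frac14(2-u)(1+u)^{-5/2}$ |
| $b'+2ub''$ | $(1-5u+2u^2)e^{-u}$ | $\frac14(2-11u+2u^2)(1+u)^{-7/2}$ |

All entries lie in $[-1,1]$ for $u\ge0$. So $R$ and $h\partial_hR$ are $(1/h)$-Lipschitz.

By (5) and Cauchy–Schwarz, $\mathrm{Lip}(G)\le\sqrt{A\,\mathbb E\omega_1^2}\le\sqrt{A/h}$.

For $h\partial_hG$, use the identity $\mathbb E[(D-|\xi|^2)e^{\mathrm i\xi\cdot v}]=|v|^2e^{-|v|^2/2}$. Since $h\partial_he^{-su}=su\,e^{-su}$, it gives
$$h\partial_hG(x)=-\tfrac12\,\mathbb E\big[(D-|\xi|^2)e^{\mathrm i\omega\cdot x}\hat g(\omega)\big].$$
Moreover, $\mathbb E[\xi_1^2(D-|\xi|^2)^2]=\mathbb E(\chi^2_{D+2}-D)^2=2D+8$. Cauchy–Schwarz now gives
$$\mathrm{Lip}(h\partial_hG)^2\le\frac{A(2D+8)}{4h}\le\frac{AD}h. \qquad∎$$

We need one property of rule (M). Suppose each particle moves with velocity $\psi(x_i)$, for a Lipschitz field $\psi$. Each pairwise distance then changes at relative rate at most $\mathrm{Lip}(\psi)$. The median is monotone and homogeneous in these distances. So, whenever the derivative exists,
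$$|\dot h|\le2h\,\mathrm{Lip}(\psi). \tag{6}$$

**Lemma 3.** *If $\eta<1$, then for almost every $X$,*
$$\frac{\operatorname{div}F}{MD}\ge(1-\eta+\zeta)W-\frac LM-(1+\eta)\frac{\beta L}D-2\zeta\sqrt{AW/M}.$$

*Proof.* Let $\operatorname{div}_0$ denote the divergence computed with $h$ frozen. The contribution of particle $i$ is
$$\frac1M\Big[-\Delta V(x_i)+\sum_{j\ne i}\frac{a(u_{ij})\langle z_{ij},g_j\rangle+Da(u_{ij})+2u_{ij}a'(u_{ij})}h\Big].$$
Put $Z=\frac1{M^2h}\sum_{i\ne j}u_{ij}|a'(u_{ij})|$. Summing over $i$ and symmetrizing,
$$\operatorname{div}_0F=-\frac1M\sum_i\Delta V(x_i)-MQ+MDW-2MZ. \tag{7}$$
By (3) and $\Delta V\le LD$,
$$\frac{\operatorname{div}_0F}{MD}\ge W-\frac{2Z}D-\frac LM-\frac{\beta L}D. \tag{8}$$

We claim that
$$\frac{2Z}D\le(\eta-2\zeta)W+\eta\,\frac{\beta L}D. \tag{9}$$
There are three cases.

- *IMQ.* Here $u|a'|\le\frac32a$, so $2Z\le3W$.
- *RBF with (M).* Let $\bar k$ be the mean of $e^{-u_{ij}}$ over $i\ne j$. Then $\bar k\ge\frac12e^{-1/(2\gamma)}$. Concavity of $t\mapsto-t\log t$ gives $Z\le W\log(1/\bar k)$. Hence $2Z\le(3+1/\gamma)W$.
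- *RBF with (F).* Use $ue^{-u}\le\ell e^{-u}+e^{-\ell-1}$ with $\ell=\log^+(D/(Lh))$. This gives $Z\le\ell W+\beta L/D$, and $2/D\le\eta$.

Under (F), the lemma follows from (8) and (9).

Under (M), $h$ is locally Lipschitz, so it is differentiable almost everywhere. At such points $\operatorname{div}F-\operatorname{div}_0F$ is the derivative of $h$ in the direction that moves $x_i$ with velocity $\partial_h(G+R)(x_i)$. By (6), Lemma 2 and (4),
$$\frac{|\operatorname{div}F-\operatorname{div}_0F|}{MD}\le\frac{2/h+2\sqrt{AD/h}}{MD}\le2\zeta^2W+2\zeta\sqrt{AW/M}.$$
Combine this with (8), (9) and $2\zeta^2\le\zeta$. ∎

### A.4 The Volume Estimate

We use Liouville's formula in its Lipschitz form (see Ambrosio & Crippa, 2014). Let $F$ be locally Lipschitz on $\mathbb R^n$, with flow $\Phi_t$ defined for all $t\ge0$. Then each $\Phi_t$ is injective and locally bi-Lipschitz, and every Borel set $\mathcal B$ satisfies
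$$\operatorname{vol}\Phi_T(\mathcal B)=\int_{\mathcal B}\exp\Big(\int_0^T\operatorname{div}F(\Phi_t(X))\,dt\Big)dX .$$
By Fubini's theorem, almost every trajectory spends zero time in any given null set. Lemma 3 may therefore be used inside this formula.

For $X_0\in\mathcal B_\kappa$, put
$$U_T=\int_0^TW(X_t)\,dt,\qquad \Psi_T=(1-\eta)U_T-(1+\eta)\Lambda T-6\sqrt{\kappa U_T}.$$

**Lemma 4.** *If $\eta<1$, then almost every solution exists for all $t\ge0$, and*
$$\int_{\mathcal B_\kappa}e^{MD\,\Psi_T}\,dX_0\le\Big(\frac{36\kappa(1+LT)^2}{L}\Big)^{MD/2}. \tag{10}$$

*Proof.* First take (F), or (M) with $h_0>0$. Then $F$ is locally Lipschitz on $\mathbb R^{MD}$, and Lemma 1 shows that all solutions are global. By Cauchy–Schwarz and Lemma 1,
$$\int_0^T2\zeta\sqrt{\frac{AW}M}\,dt\le2\zeta\sqrt{\frac{(\beta LT+\kappa D)U_T}M}\le\zeta U_T+\frac{\zeta\beta LT}M+2\sqrt{\frac{\zeta^2D}M\,\kappa U_T}.$$
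Both kernels satisfy $a(u)\ge0.4e^{-u}$. The lower bound on $\gamma$ therefore gives
$$\frac{\zeta^2D}M\le\frac{5(M+1)}{M(M-1)}\le7.5 .$$
Also $\zeta\beta\le\eta$. Integrating Lemma 3 now yields $\int_0^T\operatorname{div}F\,dt\ge MD\,\Psi_T$ for almost every $X_0\in\mathcal B_\kappa$.

By Lemma 1, $\Phi_T(\mathcal B_\kappa)$ lies in a ball of squared radius $2\kappa MD(1+LT)^2/L$. A ball of radius $\rho$ in $\mathbb R^n$ has volume at most $(2\pi e\rho^2/n)^{n/2}$. Since $4\pi e<36$, Liouville's formula gives (10). The bound does not depend on $h_0$.

Now take (M) with $h_0=0$, and discard the null set where $\mathrm{med}(X_0)=0$. Let $U_T^{(n)}$ and $\Psi_T^{(n)}$ refer to the flow with $h_0=1/n$. For large $n$, that flow agrees with the original one until $h$ first reaches $1/n$.

Let $\mathcal N\subset\mathcal B_\kappa$ be the set of initial points whose original solution does not exist on all of $[0,T]$. Off $\mathcal N$ we have $\Psi_T^{(n)}=\Psi_T$ for large $n$.

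On $\mathcal N$, the solution stays bounded by Lemma 1, so $h$ must take arbitrarily small values before time $T$. By (6) and Lemma 2,
$$\Big|\frac d{dt}\log h\Big|\le2\sqrt{A/h}+\frac2h\le A+\frac3h .$$
Integrate up to the first time at which $h=1/n$, and use Lemma 1 and (4):
$$\log\big(n\,h(X_0)\big)\le\kappa D+\beta LT+3\zeta^2MD\,U_T^{(n)} .$$
Thus $\Psi_T^{(n)}\to\infty$ on $\mathcal N$. Applying Fatou's lemma to (10) for $\Psi_T^{(n)}$ shows that $\mathcal N$ is null and that (10) holds for $h_0=0$. A union over integer $\kappa$ and $T$ gives global existence almost everywhere. ∎

### A.5 Proof of Proposition 2

If $\Psi_T\le\mathcal E$ for some $\mathcal E\ge0$, then solving the quadratic inequality in $\sqrt{U_T}$ gives
$$\sqrt{U_T}\le\frac{6\sqrt\kappa}{1-\eta}+\sqrt{\frac{(1+\eta)\Lambda T+\mathcal E}{1-\eta}} .$$
This implies (2) with that value of $\mathcal E$.

*(iii)* By (10) and the bound on the density,
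$$\mathbb E\big[\mathbf 1_{\mathcal B_\kappa}e^{MD\Psi_T}\big]\le\big(6\kappa(1+LT)\big)^{MD}.$$
Markov's inequality gives $\mathbb P(X_0\in\mathcal B_\kappa,\ \Psi_T>\mathcal E)\le\delta$ for the stated $\mathcal E$.

*(i)* By (10), the volumes of the sets $\{X_0\in\mathcal B_\kappa:\Psi_T>\sqrt T\}$ are summable over integer $T$. By Borel–Cantelli, for almost every $X_0\in\mathcal B_\kappa$, (2) holds with $\mathcal E=\sqrt T$ for all large integers $T$. Since $U_T$ is nondecreasing, $\limsup U_T/T\le\theta\Lambda$ over real $T$ as well. The sets $\mathcal B_\kappa$, $\kappa\in\mathbb N$, cover $\mathbb R^{MD}$.

If such a trajectory converges, its limit has $h>0$, because otherwise (4) would force $W\to\infty$. Continuity of $W$ gives the bound at the limit.

*(ii)* Let $\mathcal O$ be any neighborhood of a stable equilibrium $X^*$. An open set of initial points has trajectories that stay in $\mathcal O$. By (i), $\inf_{\mathcal O}W\le\theta\Lambda$. Shrinking $\mathcal O$ gives $W(X^*)\le\theta\Lambda$, and (1) gives the remaining bounds. ∎

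### A.6 Proof of Corollary 1

For $\gamma=1$, (4) gives $1/h\le4W/a(1/2)$. For both kernels this implies
$$1/h\le15W,\qquad a(0)/h\le8W. \tag{11}$$
For $\|x\|_\infty\le C$ we have $\|R(x)\|_\infty\le2Ca(0)/h$. For all $x$ we have $|R(x)|^2\le\sup_u2ua(u)^2/h\le2\beta a(0)/h$. These prove the first two bounds.

At least half of the pairs have $|z_{ij}|^2\ge h$, so
$$\operatorname{tr}\hat\Sigma=\frac1{2M^2}\sum_{i,j}|z_{ij}|^2\ge\frac h8\ge\frac1{120W}.$$
Apply Jensen's inequality in time, and then Proposition 2(i). ∎

### A.7 Proof of Proposition 3

By (1) and (5), $\frac1M\sum_i|F_i|^2\le2A+4\beta/h_0$. Taylor's formula, (3) and the bound on $\epsilon$ give
$$\bar V(X_{n+1})\le\bar V(X_n)-\tfrac\epsilon2A(X_n)+2\epsilon\beta L .$$
Hence $\limsup\frac1N\sum_{n<N}A(X_n)\le4\beta L\le2L$.

Since $\epsilon L_F\le\frac12$, the update map is bi-Lipschitz on $\mathcal X^M$. In particular it is injective, and preimages of null sets are null. For complex $|z|\le\frac12$ we have $|\log(1+z)-z|\le|z|^2$. Applying this to the eigenvalues of $\epsilon\nabla F$ gives, almost everywhere on $\mathcal X^M$,
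$$\log\det(I+\epsilon\nabla F)\ge\epsilon\operatorname{div}F-MD\,\epsilon^2L_F^2 .$$

Let $\mathcal S$ be the set of initial points whose iterates all lie in $\mathcal X^M$, and let $J_N=\prod_{n<N}\det(I+\epsilon\nabla F(X_n))$. Changing variables $N$ times gives $\int_{\mathcal S}J_N\le\operatorname{vol}(\mathcal X^M)$. By Borel–Cantelli, almost everywhere on $\mathcal S$ we have $J_N\le N^2$ for all large $N$. Therefore
$$\limsup_{N\to\infty}\frac1N\sum_{n<N}\frac{\operatorname{div}F(X_n)}{MD}\le\epsilon L_F^2 .$$
Finally, apply Lemma 3 with $2\sqrt{AW/M}\le W+A/M$ and $2\zeta\le\eta$. ∎

## B. Derivations and Proofs for Section 4

### B.1 Proof of Proposition 4

View $X$ as an $M\times D$ matrix. Let $K=(e^{-u_{ij}})$, $J=\mathbf 1\mathbf 1^\top$ and $P=I-J/M$. The flow is
$$\dot X=HX,\qquad H=\frac{\operatorname{diag}(K\mathbf 1)-(1+h)K}{Mh}.$$

**Equilibrium.** At a regular simplex with off-diagonal kernel value $\varrho$,
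$$HP=\Big(\frac\varrho h-\frac{1-\varrho}M\Big)P. \tag{12}$$
A centered regular simplex is therefore an equilibrium exactly when $M\varrho=h(1-\varrho)$. Its squared side is $\ell^2=2h\log(1/\varrho)$, so $|x_i|^2=\frac{M-1}{2M}\ell^2=(M-1)c_\varrho^2$. Also $R(x_i)=\varrho x_i/h$ and $W=(M-1)\varrho/(Mh)$, which are the stated formulas.

If $M$ is a power of two, take the rows of a Sylvester–Hadamard matrix and delete the constant column. Multiply by $c_\varrho$ and pad with zeros. This gives the simplex in the cube.

**Stability.** For a nearby configuration, let $\bar x$ be the mean of the particles. Let $E$ be the symmetric matrix with zero diagonal and $E_{ij}=|z_{ij}|^2-\ell^2$ for $i\ne j$. Let $\delta h=O(|E|)$ be the change in bandwidth. Below, $\approx$ means equality up to $O(|E|^2+|E||\bar x|)$.

The centered configuration $Y=PX$ satisfies
$$YY^\top=\tfrac{\ell^2}2P-\tfrac12PEP,\qquad \dot Y=PHP\,Y+PH\mathbf 1\,\bar x^\top .$$
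The matrix $H$ is symmetric and depends only on $E$, and $PH=O(|E|)$ by (12). Differentiating $YY^\top$ gives $P\dot EP\approx-2\ell^2PHP$. Expanding $H$ to first order,
$$P\dot EP\approx\frac{\varrho\ell^2}{Mh^2}\,P\big(\operatorname{diag}(E\mathbf 1)-(1+h)E\big)P+c_1\,\delta h\,P \tag{13}$$
for a constant $c_1$.

The map $E\mapsto PEP$ is injective on symmetric matrices with zero diagonal. This space is the orthogonal sum of three subspaces, and on each one $P\operatorname{diag}(E\mathbf 1)P=-\mu\,PEP$:

- matrices with $E\mathbf 1=0$, where $\mu=0$;
- matrices with $E_{ij}=v_i+v_j$ for $i\ne j$ and $\sum_iv_i=0$, where $\mu=(M-2)/2$;
- multiples of $J-I$, where $\mu=M-1$.

The first term of (13) thus acts on these subspaces with the negative eigenvalues $-\frac{\varrho\ell^2}{Mh^2}(1+h+\mu)$.

Write $E=w(J-I)+E_\perp$, with $E_\perp$ in the first two subspaces. The $\delta h$ term affects only $w$. Under (F) it vanishes. Under (M), $\delta h=\gamma w+O(|E_\perp|)$, and the coefficient of $w$ in $\dot w$ can be read off from centered regular simplices. By (12), their squared side $\sigma$ evolves as $\dot\sigma=2\varrho/\gamma-2(1-\varrho)\sigma/M$. So under either rule
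$$\dot w\approx-c_2w+O(|E_\perp|),\qquad c_2>0 .$$
Finally,
$$\dot{\bar x}=-\frac{1+(M-1)\varrho}M\,\bar x+O(|E|).$$

The system for $(E_\perp,w,\bar x)$ is therefore triangular to first order, with negative diagonal. For small $\varepsilon>0$, the function $|E_\perp|^2+\varepsilon w^2+\varepsilon^2|\bar x|^2$ decays exponentially near zero. Since $|\dot X|=O(|E|+|\bar x|)$, the total displacement of $X$ is at most a constant times the initial perturbation. This proves Lyapunov stability. ∎

### B.2 Proof of Proposition 5

Let $\|\cdot\|_{\mathcal H}$ be the norm of the vector-valued reproducing kernel Hilbert space of $k$. The reproducing property gives
$$\|G+R\|_{\mathcal H}^2=A-2Q+DW-2Z+\frac D{Mh}.$$
Combine this with (7), $\frac d{dt}\bar V=-A+Q$ and $h=D$:
$$\operatorname{div}F-M\tfrac d{dt}\bar V=M\|G+R\|_{\mathcal H}^2-(D+1).$$
This is the pathwise form of the entropy identity of Banerjee et al. (2025). By Liouville's formula, the law of $X_t$ has density at most $e^{(D+1)t}$ with respect to $p^{\otimes M}$.

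Under $p^{\otimes M}$, the variable $W$ is $\frac{M-1}M$ times a bounded U-statistic. As $M\to\infty$ it converges in $L^1$ to
$$\frac1D\,\mathbb E_{x,y\sim p}\,e^{-|x-y|^2/2D}=\frac1D\Big(1+\frac2D\Big)^{-D/2}.$$
The density bound transfers this convergence to $W(X_t)$, uniformly for $t\le T$. ∎

### B.3 Proof of Proposition 6

Put $r=\min\{M,D\}$. We have $\theta\le3$ and $\Lambda\le1.2L/r$. The upper bound follows from (1), Proposition 2(i) and Jensen's inequality. The lower bound takes three steps.

**Step 1: an inequality for any configuration.** For $s>0$ put
$$A_s=\mathbb E\big[|\hat g(\omega)|^2\mid s\big],\qquad B_s=\frac1{M^2}\sum_{i,j}su_{ij}e^{-su_{ij}},$$
so that $A=\int A_s\,\nu(s)\,ds$. Let $\Pi$ be the orthogonal projection onto the span of the $z_{ij}$. Its rank is at most $r$. By strong convexity, symmetrization and Cauchy–Schwarz,
$$
\begin{aligned}
\lambda B_s&\le\frac1{M^2}\sum_{i,j}\frac sh\,e^{-su_{ij}}\langle z_{ij},g_i\rangle\\
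&=\mathbb E\Big[\mathrm i\,(\Pi\omega)\cdot\hat g(\omega)\,\frac1M\sum_je^{\mathrm i\omega\cdot x_j}\ \Big|\ s\Big]\le\sqrt{\frac{rsA_s}h}.
\end{aligned}
$$
For $0<\sigma\le1$ we have $\int_0^\sigma\frac{ds}{s\nu(s)}\le2e\sqrt{\pi\sigma}\le16\sqrt\sigma$. A second use of Cauchy–Schwarz gives
$$\frac1{M^2}\sum_{i,j}\big(1-e^{-\sigma u_{ij}}\big)=\int_0^\sigma B_s\,\frac{ds}s\le\frac4\lambda\sqrt{\frac{rA}h}\;\sigma^{1/4}. \tag{14}$$

**Step 2: good times.** By Lemma 1, the upper time average of $A$ is at most $L$. By (11) and Proposition 2(i), that of $1/h$ is at most $54L/r$. By Markov's inequality, the times at which
$$A\le4L\qquad\text{and}\qquad h\ge\frac r{250L}$$
form a set of lower density at least $1/2$. Fix such a time. All constants below depend only on $L/\lambda$.

At least $M^2/4$ ordered pairs have $u_{ij}\ge1/2$. So (14) with $\sigma=1$ gives $h\le c_1r/L$.

The right side of (14) is at most $127(L/\lambda)\sigma^{1/4}$. We can therefore fix a constant $\sigma$ for which at most $M^2/16$ ordered pairs have $u_{ij}>1/\sigma$. Then for some particle $x_l$, at most $M/16$ particles lie outside the closed ball of radius $\rho=\sqrt{2h/\sigma}$ around $x_l$. It follows that at least $M^2/8$ ordered pairs lie in this ball and satisfy $1/2\le u_{ij}\le4/\sigma$.

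**Step 3: testing the force.** Let $\mathrm{pr}$ be the nearest-point projection onto this ball. It is a monotone map, so every term of the last sum below is nonnegative:
$$
\begin{aligned}
\rho\,\mathcal P_2&\ge\frac1M\sum_i\langle\mathrm{pr}(x_i)-x_l,\,R(x_i)\rangle\\
&=\frac1{2M^2}\sum_{i,j}\frac{a(u_{ij})}h\langle\mathrm{pr}(x_i)-\mathrm{pr}(x_j),\,z_{ij}\rangle\ \ge\ \frac18\min_{1/2\le u\le4/\sigma}u\,a(u).
\end{aligned}
$$
Hence $\mathcal P_2\ge c_2/\sqrt h\ge c_3\sqrt{L/r}$ on a set of times of lower density at least $1/2$. ∎
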